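# A Cube-Root Law for Random-Order Robust Resource Allocation with Cardinality Constrained Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private concave, possibly nonsmooth utilities and compact convex decision sets share $m$ resources. Consumption is nonnegative and convex, an agent may be left unserved, and no agent can use more than a $1/B$ fraction of a resource. Every capacity constraint must survive simultaneous deviations of any $\gamma$ agents. The agents arrive in random order, and each allocation is final. For $m\ge2$ and $B\ge\log_2m$, we prove that the optimal relative loss of expected utility, in the worst case over the number and data of the agents, is of order
$$\sqrt{\frac{\log m}{B}}+\min\Big\{\frac{\gamma}{B},\Big(\frac{\log m}{B}\Big)^{1/3}\Big\}.$$
A large uncertainty budget thus turns the square-root law of nominal online allocation into a cube-root law. The cube-root bound is attained by a projected primal-dual algorithm in which agents only solve local problems. With $\log(mn)$ in place of $\log m$, where $n$ is the number of agents, this bound extends to all permutation-invariant uncertainty sets. Examples show that neither convexity nor permutation invariance can be dropped.

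## 1 Introduction

In many multi-agent systems, an agent must be served before the data of the other agents are known. When consumption is certain and the arrival order is random, the cost of this restriction is well understood. Devanur and Hayes [4] learned prices once, from an initial sample, which gives a relative loss decaying like $B^{-1/3}$ in the capacity ratio $B$. Agrawal, Wang and Ye [5] improved the exponent to $1/2$ by relearning the prices, and proved the lower bound $\Omega(\sqrt{\log m/B})$. Matching algorithms were given in [6]–[8].

Actual consumption is often uncertain. The cardinality constrained model of Bertsimas and Sim [2] protects each resource against deviations of any $\gamma$ agents. After the work of Zeng et al. [3] on polyhedral uncertainty, Wei et al. [1] formulated this model for agents with private nonsmooth convex costs and studied an asymptotic primal-dual flow. We ask how well such agents can be coordinated when each is contacted once and its allocation cannot be revised. We treat the packing form of the problem, with nonnegative consumption and the option of not serving an agent.

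The obstacle is visible in the formulation of [1]. Besides a price, the agents must agree on a *threshold* for each resource, above which a deviation is charged. A price can be corrected later, but $\gamma$ agents served at a high threshold commit the corresponding protection permanently. The protection is also not a function of aggregate consumption, so the convex framework of [7] does not cover it. Finally, the thresholds range over an $m$-dimensional box, and learning them by a covering argument costs a factor $m$ in the sample size.

To our knowledge, the only near-optimality guarantee available so far comes from reserving $\gamma$ units of each resource and running a nominal algorithm. It is void when $\gamma\ge B$. Related work concerns offline discrete problems with budgets or symmetric norms [11], [12], and approximation factors for online problems with norm objectives [10]. The robustness studied in [9] is against corrupted arrivals.

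This paper makes three contributions.

1. We determine the optimal loss up to absolute constants for all $m\ge2$, $B\ge\log_2m$ and $\gamma\ge0$ (Theorem 5.2). Robustness costs only a constant factor up to $\gamma\approx\sqrt{B\log m}$. The loss then grows linearly in $\gamma$, and it saturates at $(\log m/B)^{1/3}$.
2. We give an algorithm that learns prices and thresholds together from a sample whose size is logarithmic in $m$ (Theorem 5.1). It has loss $O((\log(mn)/B)^{1/3})$ for arbitrary permutation-invariant uncertainty sets, including Euclidean balls and their intersections with boxes.
3. We show that with nonconvex agents almost all utility can be lost even when $B$ is linear in $m$, and that without permutation invariance a constant loss persists as $B\to\infty$ (Theorem 6.2).

Several ingredients are borrowed. Multiplicative price updates are used as in [7], [8], and the averaging of responses is an online-to-batch conversion [15]. Weighting a squared box variable by a multiplier comes from Sherman's area convexity [13], [14]. The expansion of a symmetric norm in top-$k$ sums is classical (see [16]). The hypercube of resources in our lower bound follows [5].

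Section 2 collects tools, and Section 3 states the problem. Section 4 describes the algorithm, which is analysed in Section 5. Section 6 constructs the hard instances, and Section 7 concludes.

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\mathbf 1$ for the all-ones vector. The letter $C$ denotes absolute constants, and $P_{[0,1]}$ is the projection onto $[0,1]$. A norm is *monotone* if $\|v\|\le\|v'\|$ whenever $|v|\le|v'|$ coordinatewise.

### 2.1 Protection Function

For $y\in\mathbb R^n_+$ and $\gamma\ge0$, let $\operatorname{top}_\gamma(y)=\max\{u^Ty:u\in[0,1]^n,\ \mathbf 1^Tu\le\gamma\}$.

**Lemma 2.1** [2]**.** For $\gamma>0$ we have $\operatorname{top}_\gamma(y)=\min_{t\ge0}\{\gamma t+\sum_i(y_i-t)_+\}$, and the minimum is attained in $[0,\max_iy_i]$.

### 2.2 Random Order

A uniformly random order can be generated by independent uniform arrival times in $[0,1]$. We use three standard estimates.

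**Lemma 2.2.**

(a) Let $S$ be a uniformly random subset of $[n]$ of fixed size. Let $X_i\in[0,K]$ be independent of each other and of $S$. Then the variance of $\sum_{i\in S}X_i$ is at most $K$ times its mean.

(b) If $X_i\in[0,1]$ are independent, $\delta\in(0,1)$ and $\mathbb E\sum_iX_i\le(1-\delta)A$, then $\Pr(\sum_iX_i\ge A)\le e^{-\delta^2A/2}$.

(c) Let $X_t\in[0,1]$ be a finite adapted sequence with conditional means $\tilde X_t$ given the past. For $\nu,A>0$,
$$\Pr\Big(\sum_t\tilde X_t>(1+\nu)\big(\sum_tX_t+A\big)\Big)\le e^{-\nu A}.$$

*Proof.* In (a), the variables $X_i1_{\{i\in S\}}$ have nonpositive covariances. In (b), Markov's inequality for $(1-\delta)^{-\sum_i X_i}$ gives the bound $e^{A(\delta+\ln(1-\delta))}$. In (c), $\exp\sum_t[(1-e^{-\nu})\tilde X_t-\nu X_t]$ has mean at most $1$, and $(1+\nu)(1-e^{-\nu})\ge\nu$. ∎

### 2.3 Nominal Allocation

**Lemma 2.3** [6]**.** Suppose that a known number of requests arrive in random order. Each has finitely many options, with nonnegative profits and consumption vectors in $[0,1]^m$, and receives at most one of them. All capacities equal $B\ge1$. Then some online algorithm never exceeds a capacity and earns, in expectation, at least $1-C\sqrt{(1+\ln m)/B}$ times the offline optimum.

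## 3 Problem Formulation

Agent $i\in[n]$ has a decision $x_i\in\Omega_i$ and a utility $f_i(x_i)$. On resource $j\in[m]$ it has nominal consumption $a_{ij}(x_i)$ and maximal deviation $\hat a_{ij}(x_i)$. With budget $\gamma_j$, the worst-case load is
$$R_j(x)=\sum_{i}a_{ij}(x_i)+\operatorname{top}_{\gamma_j}\big(\hat a_{1j}(x_1),\dots,\hat a_{nj}(x_n)\big).\tag{1}$$
The robust allocation problem is
$$\max_{x_i\in\Omega_i}\ f(x)=\sum_if_i(x_i)\qquad\text{s.t.}\quad R_j(x)\le B,\quad j\in[m].\tag{2}$$

**Assumption 3.1.**

1. Each $\Omega_i$ is a compact convex subset of a Euclidean space and contains $0$. The function $f_i$ is concave, and $a_{ij},\hat a_{ij}$ are convex and nonnegative. All are continuous and vanish at $0$.
2. $a_{ij}+\hat a_{ij}\le1$ on $\Omega_i$.
3. The agents arrive in uniformly random order. The numbers $n,m,B$ and the uncertainty sets are known in advance.

Unequal capacities reduce to this form by rescaling each resource. An *online algorithm* fixes $x_i$ when agent $i$ arrives, may use all data seen so far, and must always end with a feasible allocation. Its *loss* on an instance with optimal value $\mathrm{OPT}>0$ is $1-\mathbb Ef(x)/\mathrm{OPT}$. Let $\mathcal L(m,B,\gamma)$ be the infimum, over randomized online algorithms, of the supremum of the loss over all $n$ and all instances of (2) with $\gamma_j\le\gamma$.

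We also consider nonempty compact permutation-invariant sets $\mathcal U_j\subset[0,1]^n$, with the constraints
$$\sum_ia_{ij}(x_i)+\max_{u\in\mathcal U_j}\sum_iu_i\hat a_{ij}(x_i)\le B,\quad j\in[m].\tag{3}$$
This covers sign-symmetric uncertainty sets, since only their nonnegative part matters.

Both models are special cases of one problem. It has $M$ loads $R_j$ of the form (1), with $\gamma_j>0$, and reads
$$\max_{x_i\in\Omega_i}\ f(x)\qquad\text{s.t.}\quad\|R(x)\|\le B.\tag{4}$$
Here $\|\cdot\|$ is a known monotone norm on $\mathbb R^M$, and there are known numbers $r_j\in[1/M,1]$ such that
$$a_{ij}+\hat a_{ij}\le r_j,\qquad\|v\|\ge r_j|v_j|\ \text{ for all }v,\qquad\|\mathbf 1\|\le3.\tag{5}$$

**Lemma 3.1.** Problem (2) has the form (4)–(5) with $M=m$. The problem with constraints (3) has this form with $M=m(n+1)$.

*Proof.* For (2), take $r_j=1$ and the maximum norm. A zero budget is represented by $\hat a_{ij}=0$ and $\gamma_j=1$.

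For (3), rescale $\mathcal U_j$ up and $\hat a_{ij}$ down so that the largest coordinate occurring in $\mathcal U_j$ is $1$. If $\mathcal U_j=\{0\}$, use $\hat a_{ij}=0$ and $\mathcal U_j=\{\mathbf 1\}$. Let $\mathcal U_j^\downarrow$ consist of the nonincreasing vectors in $\mathcal U_j$, put $u_{n+1}=0$, and define
$$r_{jk}^2=\max_{u\in\mathcal U_j^\downarrow}\frac{u_1+\dots+u_k}{k}\in[1/n,1],\qquad k\in[n].$$
With $y_j=(\hat a_{ij}(x_i))_i$, introduce the loads $R_{j0}=\sum_ia_{ij}(x_i)$, with $r_{j0}=1$, and $R_{jk}=\operatorname{top}_k(r_{jk}y_j)$. Let
$$\|v\|=\max_j\max\Big\{|v_{j0}|+\max_{u\in\mathcal U_j^\downarrow}\sum_{k=1}^n\frac{u_k-u_{k+1}}{r_{jk}}|v_{jk}|,\ \ \max_{k\in[n]}r_{jk}|v_{jk}|\Big\}.$$
At $v=R(x)$, the first entry in braces equals the left side of (3), by rearrangement and summation by parts. The second entry is no larger, because Chebyshev's sum inequality gives $r_{jk}^2\operatorname{top}_k(y_j)\le\max_{u\in\mathcal U_j}u^Ty_j$. So the feasible sets agree.

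Finally, $u_k\le r_{jk}^2$ implies $(u_k-u_{k+1})/r_{jk}\le2(\sqrt{u_k}-\sqrt{u_{k+1}})$. Summing over $k$ gives $\|\mathbf 1\|\le3$. ∎

We now work with (4). Define
$$b_j=\min\{B/r_j,\ nr_j\},\qquad\beta_j=2\min\{r_j,\ b_j/\gamma_j\}.$$
The *charge* of agent $i$ at the normalized threshold $z\in[0,1]$ is
$$c_{ij}(x_i,z)=a_{ij}(x_i)+\big(\hat a_{ij}(x_i)-\beta_jz\big)_+\in[0,r_j].$$
It is jointly convex, and Lemma 2.1 gives
$$R_j(x)\le\gamma_j\beta_jz+\sum_ic_{ij}(x_i,z).\tag{6}$$
For $\alpha\in[0,1]$ we have $R(\alpha x)\le\alpha R(x)$ and $f_i(\alpha x_i)\ge\alpha f_i(x_i)$. Replacing some $x_i$ by $0$ does not increase $R$.

**Lemma 3.2.** Let $x^*$ solve (4). Then $f_i(x_i^*)\ge0$ for all $i$, and the following hold.

(i) $R_j(x^*)\le b_j$, and (6) is an equality at $x^*$ for some $z_j^*\in[0,1/2]$.

(ii) There are $\Lambda\ge0$ and functions $\pi_i:\Omega_i\to[0,3]$ such that $x_i^*$ maximizes $f_i-\Lambda\pi_i$, and
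$$\sum_i\pi_i(x_i)\le\|R(x)\|\ \text{ for all }x,\qquad\Lambda\sum_i\pi_i(x_i^*)=\Lambda B.$$

*Proof.* An agent with negative utility could be given $0$ instead. The bound in (i) follows from (5). The minimizer $t$ in Lemma 2.1 satisfies $t\le r_j$ and $\gamma_jt\le b_j$, so $t\le\beta_j/2$.

Since $0$ is a Slater point, there is $\Lambda\ge0$ such that $x^*$ maximizes $f-\Lambda\|R\|$ and $\Lambda\|R(x^*)\|=\Lambda B$. Moreover,
$$\|R(x)\|=\max_{(\lambda,\omega)}\sum_i\pi_i(x_i),\qquad\pi_i=\sum_j(\lambda_ja_{ij}+\omega_{ij}\hat a_{ij}).$$
The maximum is over the compact convex set on which $\lambda\ge0$ has dual norm at most $1$, $0\le\omega_{ij}\le\lambda_j$, and $\sum_i\omega_{ij}\le\gamma_j\lambda_j$. By the minimax theorem, some $(\lambda,\omega)$ forms a saddle point of $f-\Lambda\sum_i\pi_i$ together with $x^*$. This gives (ii), with $\pi_i\le\lambda^T\mathbf 1\le3$. ∎

## 4 Algorithm Design

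If $B\ge3n$, every allocation is feasible, so assume $B\le3n$. Choose a positive integer $T\le n/4$ and put
$$s=\frac Tn,\quad N=n-2T,\quad L=\ln(3M),\quad\eta=\sqrt{\frac{L}{sB}},$$
$$\eta_j=\eta r_j,\quad\rho_j=\frac{b_j}{N},\quad\theta_j=\frac{\gamma_j\beta_j}{N}.$$
We require $\eta\le1/300$. These definitions give
$$\rho_j\le2r_j,\qquad\theta_j\le2\rho_j,\qquad Nr_j\rho_j\le B,\qquad\frac{N}{\eta T}\le\frac{\eta B}{L},\qquad\eta B\ge1.\tag{7}$$

A *tariff* consists of prices $\lambda\in(0,\infty)^M$ and thresholds $z\in[0,1]^M$. The *response* of agent $i$ is a saddle point, maximizing in $x\in\Omega_i$ and minimizing in $u\in[0,1]^M$, of
$$f_i(x)-\sum_j(1+30\eta_j)\lambda_j\big[a_{ij}(x)+u_j(\hat a_{ij}(x)-\beta_jz_j)\big].\tag{8}$$
It exists by the minimax theorem, and ties are broken by a fixed measurable rule. Its decision maximizes utility minus priced charges, so its utility is nonnegative.

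**Stage 1 (scale).** Define
$$h_i(\alpha)=\max\{f_i(x):x\in\Omega_i,\ \max_jc_{ij}(x,1/2)\le\alpha\}.$$
Each of the first $T$ agents draws an independent uniform $\alpha_i\in(0,1]$, reports $p_i=h_i(\alpha_i)/\alpha_i$, and receives $0$. Let $p$ be the $\lceil sB/12\rceil$-th largest report.

**Stage 2 (tariffs).** Suppose $p>0$. Start from $\mu_j^1=p/M^2$ and $z_j^1=0$. For $t=1,\dots,T$, post the thresholds $z^t$ and the prices
$$\lambda_j^t=\mu_j^t\big(1-(z_j^t)^2/2\big).$$
Let $(x_i^t,u_i^t)$ denote the response of agent $i$ to this tariff. The arriving agent $i_t$ receives $0$ and reports
$$c_j^t=c_{i_tj}(x_{i_t}^t,z_j^t),\qquad w_j^t=\beta_ju^t_{i_tj}.$$
Let $d^t$ maximize $(\lambda^t)^Td$ subject to $0\le d_j\le\rho_j$ and $\|d\|\le B/N$. For problem (2), this is simply $d_j^t=\rho_j$. Update
$$\begin{cases}\sigma_j^t=c_j^t+\theta_jz_j^t-d_j^t-300\eta_j\rho_j,\\[2pt]\mu_j^{t+1}=\mu_j^t(1+\eta\sigma_j^t),\\[2pt]z_j^{t+1}=P_{[0,1]}\left[\dfrac{z_j^t+\eta\big(1-(z_j^t)^2/2\big)(w_j^t-\theta_j)}{1+\eta\sigma_j^t}\right].\end{cases}\tag{9}$$
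At the end, compute
$$\bar z=\frac1T\sum_tz^t,\qquad\hat c_j=\frac NT\sum_tc_j^t,\qquad\hat R_j=\hat c_j+\gamma_j\beta_j\bar z_j,\qquad Q=\max\{B,\|\hat R+2\eta B\mathbf 1\|\}.$$
Publish $Q$ and the $T$ tariffs.

**Stage 3 (allocation).** Let $I$ be the set of the remaining $N$ agents. Agent $i\in I$ computes $\bar x_i=\frac1T\sum_tx_i^t$ and proposes $(B/Q)\bar x_i$. The proposal is accepted if the allocation made so far stays feasible. Otherwise the agent receives $0$.

If $p=0$, the agents of Stage 2 just receive $0$. In Stage 3, an agent then proposes a maximizer of $f_i$ if $\max f_i>0$, and proposes $0$ otherwise.

The result is always feasible, and no agent transmits its function $f_i$ or its set $\Omega_i$. The next lemma links the initial price to the optimal solution.

**Lemma 4.1.** There is an event $\mathcal G$, determined by Stage 1, with $\Pr(\mathcal G)\ge1-\eta$, on which
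$$\Lambda\le3M^2p,\qquad pB\le144M\,\mathrm{OPT},\qquad\sum_{i\text{ in Stage 1}}\pi_i(x_i^*)\le2sB.\tag{10}$$
If $\mathcal G$ holds and $p=0$, all proposals are accepted.

*Proof.* Let all $n$ agents draw a report, and put $D(v)=\sum_i\Pr(p_i>v)$. Let $p^-$ and $p^+$ be the least $v\ge0$ with $D(v)\le B/6$ and $D(v)\le B/24$, respectively. Let $\mathcal G$ be the event that $p^-\le p\le p^+$ and the last inequality in (10) holds. It can fail in three ways.

- If $p<p^-$, fewer than $sB/12$ reports of Stage 1 are at least $p^-$. The mean of this count is at least $sB/6$.
- If $p>p^+$, at least $sB/12$ of these reports exceed $p^+$. The mean of this count is at most $sB/24$.
- The sum in (10) exceeds $2sB$. Its mean is at most $sB$, and its terms lie in $[0,3]$.

By Lemma 2.2(a) and Chebyshev's inequality, the total probability is at most $(24+24+3)/(sB)\le51\eta^2\le\eta$.

Now fix an outcome in $\mathcal G$, and regard $p$ as a constant. Each $h_i$ is nonnegative, nondecreasing and concave, so $h_i(\alpha)/\alpha$ is nonincreasing. Let $q_i$ be the length of $\{\alpha\in(0,1]:h_i(\alpha)>p\alpha\}$. Then $\sum_iq_i=D(p)\le B/6$. Call $i$ *heavy* if $q_i=1$. Every other agent satisfies
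$$f_i(x)\le p\max\{q_i,\ \max_jc_{ij}(x,1/2)\}\qquad\text{on }\Omega_i.$$

Let $x^0$ give each heavy agent a maximizer of its utility, and give $0$ to the others. There are at most $B/6$ heavy agents, so $\|R(x^0)\|\le B/2$. This proves the claim for $p=0$. By Lemma 3.2 and $b_j\le MB$,
$$\frac{\Lambda B}{2}\le\mathrm{OPT}-f(x^0)\le p\Big(\frac B6+\sum_jb_j\Big)\le p\Big(\frac B6+M^2B\Big),$$
which gives $\Lambda\le3M^2p$.

If $0<p\le p^+$, the intervals $\{\alpha\in(0,1]:h_i(\alpha)\ge p\alpha\}$ have total length at least $B/24$. Hence some allocation has utility at least $pB/24$ and satisfies $\sum_i\max_jc_{ij}(x_i,1/2)\le B/24$. By (6), its loads are at most $b_j+B/24\le2MB$. Scaling it by $1/(6M)$ makes it feasible, so $\mathrm{OPT}\ge pB/(144M)$. ∎

## 5 Main Result

In Lemmas 5.1 and 5.2, expectations are conditional on an outcome of Stage 1 that lies in $\mathcal G$ and has $p>0$. Write $f_I(x)=\sum_{i\in I}f_i(x_i)$, and put $\bar x_i=0$ for $i\notin I$.

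With $\zeta_j=z_j^*+45\eta_j\in[0,1]$, define the Lyapunov function
$$V^t=\sum_jV_j^t,\qquad V_j^t=\mu_j^t\Big(1-\frac{\zeta_j^2}{2}+\frac{(z_j^t-\zeta_j)^2}{2}\Big)\ge\frac{\mu_j^t}{2}.\tag{11}$$

**Lemma 5.1.** Along the iteration (9),
$$\frac12\,\mathbb E\sum_j\mu_j^{T+1}\le\frac pM+\frac{\eta T}{N}\,\mathbb E\big[f_I(\bar x)-f_I(x^*)\big].\tag{12}$$

*Proof.* Fix $t$ and $j$. We omit these indices except in $\eta_j$, and mark updated values by a prime. Let $z+\delta$ be the argument of the projection in (9). Then
$$\mu'\delta=\eta[\lambda(w-\theta)-\mu\sigma z].$$
Projection does not increase the distance to $\zeta$, so
$$\begin{aligned}V'-V&\le\eta\mu\sigma\Big(1+\frac{z^2}2-z\zeta\Big)+\mu'\delta(z-\zeta)+\frac{\mu'\delta^2}{2}\\&=\eta\lambda\big[\sigma+(w-\theta)(z-\zeta)\big]+\frac{\mu'\delta^2}{2}.\end{aligned}$$
The terms containing $\sigma\zeta$ cancel. This is the purpose of the denominator in (9), and the factor $1-z^2/2$ in the price accounts for the remaining terms in $\sigma$.

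By (7), $|w-\theta|+|\sigma|\le c+w+6\rho\le15r$. Also $\mu'\ge\mu/2$ and $\lambda\le\mu\le2\lambda$. Therefore
$$\mu'\delta^2/2\le30\eta\eta_j\lambda(c+w+6\rho).$$
Substituting the definitions of $\sigma$ and $\zeta$, and using $\theta\le2\rho$, we get
$$V'-V\le\eta\lambda\big[(1+30\eta_j)c+w(z-z^*-15\eta_j)+\theta z^*-d-30\eta_j\rho\big].$$
Since $z-z^*\ge-1/2$, we have $-15\eta_j\le30\eta_j(z-z^*)$. Thus
$$V'-V\le\eta\lambda\big[(1+30\eta_j)\big(c+w(z-z^*)\big)+\theta z^*-d-30\eta_j\rho\big].\tag{13}$$

Let $i=i_t$ and $c_j^*=c_{ij}(x_i^*,z_j^*)$. At the response, the bracket in (8) equals $c_j^t$. At $x_i^*$, with the same $u$, it is at most $c_j^*+w_j^t(z_j^*-z_j^t)$. The saddle point property gives
$$\sum_j(1+30\eta_j)\lambda_j^t\big[c_j^t+w_j^t(z_j^t-z_j^*)-c_j^*\big]\le f_i(x_i^t)-f_i(x_i^*).$$
Summing (13) over $j$, we obtain
$$\frac{V^{t+1}-V^t}{\eta}\le f_i(x_i^t)-f_i(x_i^*)+\sum_j\lambda_j^t\big[c_j^*+\theta_jz_j^*-d_j^t+30\eta_j(c_j^*-\rho_j)\big].$$

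Given the past, $i_t$ is uniform on a set of at least $N$ agents. By Lemma 3.2(i), the conditional mean of $c_j^*+\theta_jz_j^*$ is at most $R_j(x^*)/N\le\rho_j$. The vector $R(x^*)/N$ is admissible in the definition of $d^t$. Hence the last sum has nonpositive conditional mean.

Given the past, the agent in each position of Stage 3 has the same distribution as $i_t$. Consequently,
$$\mathbb E\big[f_{i_t}(x_{i_t}^t)-f_{i_t}(x_{i_t}^*)\big]=\frac1N\,\mathbb E\big[f_I(x^t)-f_I(x^*)\big].$$
Sum over $t$, and use concavity of $f_I$, the value $V^1=p/M$, and (11). ∎

The next lemma transfers the loads observed in Stage 2 to the agents that have not yet arrived.

**Lemma 5.2.** There is a random variable $\xi\ge0$, determined by Stages 1 and 2, such that
$$\sum_{i\in I}c_{ij}(\bar x_i,\bar z_j)\le(1+\xi)(\hat c_j+\eta B)\qquad\text{for all }j.\tag{14}$$
Moreover, $\kappa=(1+\xi)Q/B\ge1$ satisfies $\|R(\bar x)\|\le\kappa B$ and $\mathbb E\kappa\le1+C(s+\eta)$.

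*Proof.* Let $\tilde c_j^t$ be the conditional mean of $c_j^t$ given the past. Let $\nu\ge0$ be the least number such that
$$\sum_t\tilde c_j^t\le(1+\nu)\Big(\sum_tc_j^t+\frac L\eta\Big)\qquad\text{for all }j.$$
Lemma 2.2(c) gives $\Pr(\nu>v)\le Me^{-vL/\eta}$. Hence $(\mathbb E\nu^2)^{1/2}\le\eta(\ln M+\sqrt2)/L\le2\eta$. Put $1+\xi=(1+\nu)n/N$. Then $\xi\le4s+2\nu$, so $(\mathbb E\xi^2)^{1/2}\le4(s+\eta)$.

Charges are jointly convex and nonnegative, and all agents of $I$ are unseen at every step of Stage 2. Therefore
$$\sum_{i\in I}c_{ij}(\bar x_i,\bar z_j)\le\frac1T\sum_t\sum_{i\in I}c_{ij}(x_i^t,z_j^t)\le\frac nT\sum_t\tilde c_j^t.$$
Together with (7), this proves (14). Then (6) gives $\|R(\bar x)\|\le\kappa B$.

To bound $Q$, define
$$Y=\ln\Big(e+\frac{M^2}{p}\sum_j\mu_j^{T+1}\Big),\qquad\bar Y=\ln\mathbb Ee^Y\in[1,\infty).$$
Let $\ell_j^t=c_j^t+\theta_jz_j^t\le5r_j$. Since $d_j^t+300\eta_j\rho_j\le2\rho_j\le4r_j$, we have $(\sigma_j^t)^2\le5r_j\ell_j^t+8r_j\rho_j$. The inequality $\ln(1+v)\ge v-v^2$, valid for $v\ge-1/2$, yields
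$$Y\ge\ln\frac{\mu_j^{T+1}}{\mu_j^1}\ge\eta\sum_t\big[(1-5\eta_j)\ell_j^t-d_j^t-308\eta_j\rho_j\big].$$
Let $\bar d$ be the average of the $d^t$. Multiplying by $N/(\eta T)$ and using (7), we get
$$(1-5\eta_j)\hat R_j\le N\bar d_j+\eta B(308+Y/L).$$
Now $\eta_jN\bar d_j\le\eta B$, $\|N\bar d\|\le B$ and $\|\mathbf 1\|\le3$. It follows that $Q/B\le1+C\eta(1+Y/L)$.

The function $(\ln v)^2$ is concave on $[e,\infty)$, so $\mathbb EY^2\le\bar Y^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\kappa\le1+C\big(s+\eta+\eta\bar Y/L\big).\tag{15}$$

It remains to bound $\bar Y$. Lemma 3.2(ii) gives
$$f_I(\bar x)-f_I(x^*)\le\Lambda\sum_{i\in I}\big(\pi_i(\bar x_i)-\pi_i(x_i^*)\big)\le\Lambda\Big(\kappa B-B+\sum_{i\notin I}\pi_i(x_i^*)\Big).$$
Stage 1 contributes at most $2sB$ to the last sum, by (10). Stage 2 contributes at most $TB/(n-T)\le2sB$ in expectation. Insert these bounds into (12), and use $\Lambda\le3M^2p$, $\eta TB/N\le2L/\eta$ and (15):
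$$e^{\bar Y}\le e+2M+\frac{12M^4L}{\eta}(\mathbb E\kappa-1+4s)\le CM^4L\Big(1+\frac s\eta\Big)\bar Y.$$
Since $\bar Y\le e^{\bar Y/2}$, this implies $\bar Y\le CL+2s/\eta$. Substitution in (15) completes the proof. ∎

**Theorem 5.1.** Consider problem (4)–(5) under Assumption 3.1, with $B\le3n$, $T\le n/4$ and $\eta\le1/300$. The algorithm of Section 4 is always feasible, and its loss is at most
$$C\left(\frac Tn+\sqrt{\frac{n\ln(3M)}{TB}}\right).$$

*Proof.* Condition on Stages 1 and 2, with $\mathcal G$ holding and $p>0$. Order $I$ by independent uniform arrival times, fix $i\in I$, and let $A_j=\hat c_j+\eta B$.

Suppose that for every $j$, the charges $c_{kj}(\bar x_k,\bar z_j)$ of the earlier agents $k\in I$ sum to at most $A_j$. By (6) and $\eta B\ge1$, giving $\bar x$ to these agents and to $i$ produces loads at most $\hat R+2\eta B\mathbf 1$. After scaling by $B/Q$, this allocation and all its suballocations are feasible. So the proposal of $i$ is accepted.

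If $i$ arrives at time $(1-\delta)/(1+\xi)$, then by (14) the earlier charges on load $j$ have mean at most $(1-\delta)A_j$. Apply Lemma 2.2(b) and integrate over the arrival time. The acceptance probability is at least $(1-\varepsilon_0)/(1+\xi)$, where
$$\varepsilon_0=\int_0^1\min\{1,Me^{-\delta^2\eta B/2}\}\,d\delta\le3\sqrt{\frac{L}{\eta B}}=3\sqrt{s\eta}.$$
Since $f_i(\bar x_i)\ge0$, the conditional expected utility is at least $(1-\varepsilon_0)f_I(\bar x)/\kappa$.

By Lemma 5.2, $\bar x/\kappa$ is feasible, so $f_I(\bar x)/\kappa\le\mathrm{OPT}$. Hence
$$(1-\varepsilon_0)f_I(\bar x)/\kappa\ge f_I(\bar x)-(\kappa-1+\varepsilon_0)\mathrm{OPT}.$$

Now average over Stage 2. The left side of (12) is nonnegative, so (7) and (10) give
$$\mathbb Ef_I(\bar x)\ge\mathbb Ef_I(x^*)-144\eta\,\mathrm{OPT}.$$
By Lemma 5.2, the expected utility given Stage 1 is therefore at least $\mathbb Ef_I(x^*)-C(s+\eta)\mathrm{OPT}$. By Lemma 4.1, the same holds on $\mathcal G$ when $p=0$.

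Finally, the utility is nonnegative outside $\mathcal G$, and unconditionally $\mathbb E[1_{\mathcal G}f_I(x^*)]\ge(1-2s-\eta)\mathrm{OPT}$. ∎

For problem (2), a sample of $T=O(n\log(2m)/(B\varepsilon^2))$ agents thus gives loss $O(\varepsilon+T/n)$. When capacity is proportional to population, this sample size is independent of $n$ and of the budgets.

**Theorem 5.2.** Let Assumption 3.1 hold.

(i) For all $m\ge2$, $B\ge\log_2m$ and $\gamma\ge0$, with absolute implied constants,
$$\mathcal L(m,B,\gamma)=\Theta\left(\sqrt{\frac{\log m}{B}}+\min\Big\{\frac\gamma B,\Big(\frac{\log m}{B}\Big)^{1/3}\Big\}\right).\tag{16}$$

(ii) For the constraints (3), with arbitrary permutation-invariant uncertainty sets, some online algorithm has loss at most $C(\ln(2mn)/B)^{1/3}$.

*Proof.* Let $\varepsilon=(L/B)^{1/3}$. We may assume $\varepsilon\le1/300$ and $B\le3n$, since otherwise a loss of $O(\varepsilon)$ is trivial. Then $\varepsilon n\ge1$, and $T=\lceil\varepsilon n\rceil$ gives $s\le2\varepsilon$ and $\eta\le\varepsilon$. Theorem 5.1 and Lemma 3.1 prove (ii), as well as $\mathcal L\le C(\log m/B)^{1/3}$.

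For the upper bound in (i), it remains to show $\mathcal L\le C(\gamma/B+\sqrt{\log m/B})$. We may assume $\gamma+1\le B/2$. On arrival, replace $\Omega_i$ by a finite subset of points with nonnegative utility. By compactness, it can be chosen so that every point of $\Omega_i$ has a substitute that loses at most $\max f_i/(nB)$ in utility and adds at most $1/n$ to each nominal consumption.

Run the algorithm of Lemma 2.3 with capacity $B-\gamma$. Its output is robustly feasible, because the protection is at most $\gamma$. The substitutes of $(1-(\gamma+1)/B)x^*$ fit this capacity. Since $\max f_i\le\mathrm{OPT}$, their utility is at least $(1-(\gamma+2)/B)\mathrm{OPT}$. This gives the upper bound.

The lower bound is Theorem 6.1 below. ∎

## 6 Worst-Case Examples

### 6.1 The Cost of Early Commitment

In the following instance, valuable agents must decide where to place their deviations before the sample reveals which resource is most congested.

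**Theorem 6.1.** The lower bound in (16) holds for $m\ge2$, $B\ge\log_2m$ and $\gamma\ge0$, even with polyhedral decision sets and linear utilities, consumptions and deviations.

*Proof.* Let $q=\lfloor\log_2m\rfloor$. Scaling down all consumptions and deviations converts an instance into an equivalent one with smaller $B$. So it suffices to treat $B\ge36q$. Put $h=\lceil B/q\rceil\ge36$. We use two choices of parameters.

| Case | $\Delta$ | $\tau$ | $n_F$ |
|---|---|---|---|
| A (for $\gamma\ge q$) | $\lfloor\min\{\gamma/q,\ h^{2/3}/4\}\rfloor$ | $\Delta/h$ | $\lceil8\gamma/\tau\rceil$ |
| B (for any $\gamma$) | $\lfloor\sqrt h/6\rfloor$ | $1/2$ | $\lceil B\rceil$ |

In both cases,
$$1\le\Delta\le\frac h2,\qquad\frac\Delta h\le\tau\le\frac12,\qquad\tau n_F\ge8,\qquad4\Delta\sqrt{\frac\tau h}\le\frac12.\tag{17}$$
Let $P=\Delta B/h$. Label $2^q$ of the resources by $v\in\{0,1\}^q$, and give each the budget $\gamma$. Draw a hidden label $v^*$ uniformly.

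A *rigid* agent of type $(l,e)\in[q]\times\{0,1\}$ chooses $x\in[0,1]$. Its utility is $Bx/(hq)$, and it consumes this amount, without deviation, on every resource with $v_l=e$. For each $l$ there are $h$ agents of type $(l,v_l^*)$ and $h-\Delta$ agents of the opposite type.

There are also $n_F$ *flexible* agents. Each chooses $(x_0,\dots,x_q)$ with $0\le x_l\le x_0\le1$ and has utility $Bx_0/n_F$. The function
$$g_v(x)=\frac1q\sum_{l=1}^q|x_l-v_lx_0|\in[0,1]$$
is linear on this set. In Case A, a flexible agent has deviation $(P/\gamma)g_v(x)$ on resource $v$ and no nominal consumption. In Case B, it has nominal consumption $(P/n_F)g_v(x)$ and no deviation. Assumption 3.1 holds, since $P\le\Delta q\le\gamma$ in Case A and $P\le n_F$ in Case B. Names are assigned to agents at random, so they carry no information.

Offline, serve all rigid agents fully and give every flexible agent the decision $(1,v^*)$. A resource at Hamming distance $k$ from $v^*$ carries $B-Pk/q$ from rigid agents and $Pk/q$ from flexible ones. So every agent can obtain its maximal utility, and $\mathrm{OPT}\le3B$.

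Now fix an online algorithm, and use uniform arrival times. Let $K$ be the number of flexible agents arriving before time $\tau$. By Chebyshev's inequality, $K\ge\tau n_F/2$ with probability at least $1/2$. Condition on such a value of $K$, and let $\bar x$ be the average decision of these $K$ agents.

Their utility falls short of its maximum by at least $P(1-\bar x_0)/2$. They also place a load of at least $Pg_{v^*}(\bar x)/4$ on resource $v^*$. In Case A, this follows by taking $u_i=\gamma/K\le1$ on these agents. In Case B, it follows from $K\ge n_F/4$. The rigid agents demand exactly $B$ units of resource $v^*$, so they lose at least this load in utility. Therefore
$$\mathrm{OPT}-f(x)\ge\frac{P}{4q}\sum_{l=1}^q\Big[\frac{1-\bar x_0}{2}+|\bar x_l-v_l^*\bar x_0|\Big].\tag{18}$$

We next show that little is known about $v_l^*$ at time $\tau$. The numbers of early agents of the different types are independent binomial variables. Given these numbers, the early order is uniform.

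The characteristic function of $\mathrm{Bin}(k,\tau)$ has modulus at most $\exp(-2k\tau(1-\tau)t^2/\pi^2)$ on $[-\pi,\pi]$. By Fourier inversion, its largest atom is at most $(k\tau(1-\tau))^{-1/2}$, which is at most $2/\sqrt{h\tau}$ for $k\ge h/2$. By unimodality, the total variation distance between $\mathrm{Bin}(k,\tau)$ and $\mathrm{Bin}(k+1,\tau)$ is $\tau$ times this atom.

Flipping $v_l^*$ changes two population sizes by $\Delta$ each. It therefore changes the law of $\bar x$ by at most $4\Delta\sqrt{\tau/h}\le1/2$ in total variation, by (17).

For fixed $\bar x$, the two values of the $l$-th bracket in (18), for $v_l^*=0$ and $v_l^*=1$, are nonnegative and sum to $1$. So the bracket has conditional expectation at least $\frac12(1-\frac12)=\frac14$. The unconditional expected shortfall is then at least $P/32$, and for some $v^*$ the loss is at least $\Delta/(96h)$.

Case B gives $\Omega(\sqrt{q/B})$, and Case A gives $\Omega(\min\{\gamma/B,(q/B)^{1/3}\})$. If $\gamma<q$, the second bound is implied by the first. ∎

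The supremum over $n$ in (16) matters. When $\gamma\ge n$, the protection is additive and the problem is nominal.

### 6.2 Convexity and Symmetry Are Needed

In the nominal problem, Lemma 2.3 gives small loss for arbitrary finite menus once $B\gg\log m$. Part (i) below shows that this fails under uncertainty.

**Theorem 6.2.**

(i) Let $1/\delta\ge2$ and $B\ge1$ be integers with $Be^{-B/4}\le\delta^2$. Let $\gamma=B$ and $m\ge16(B/\delta)\ln(1/\delta)$. Suppose that Assumption 3.1 is relaxed to allow finite decision sets. Then every online algorithm earns, in expectation, at most $18\delta\,\mathrm{OPT}$ on some instance. This holds even if it may use capacity $(1+\delta)B$.

(ii) For every integer $B\ge2$, there is a single constraint of the form (3), with an uncertainty set that is not permutation invariant, for which every online algorithm earns, in expectation, at most $\frac34(1-B^{-1/2})^{-1}\mathrm{OPT}$ on some instance satisfying Assumption 3.1.

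*Proof.* (i) Let $n=B/\delta$. The Gilbert–Varshamov bound gives a set $W\subset\{0,1\}^m$ of at least $e^{m/8}$ words with pairwise Hamming distances at least $m/4$. An agent may stay unserved or select one word from its menu, for utility $1$. On resource $j$, the word $w$ causes $(a,\hat a)=(0,1)$ if $w_j=1$, and $(a,\hat a)=(\delta,0)$ if $w_j=0$.

In the *null* distribution, each word belongs to each menu independently with probability $\delta$. In the *planted* distribution, one uniformly chosen word is also added to all menus. Assigning that word to everyone gives load $B$ on every resource, so planted instances have $\mathrm{OPT}=n$.

Let $Z$ count the words common to all menus. Under the null distribution, $Z$ is binomial with mean $\mathbb EZ\ge e^{m/8}\delta^n\ge\delta^{-2}$. The planted distribution has density $Z/\mathbb EZ$ with respect to the null one. Their total variation distance is thus at most $(\mathbb EZ)^{-1/2}\le\delta$.

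Under the null distribution, a selected word is independent of the later menus. By Lemma 2.2(b), it occurs in at least $2B$ of them with probability at most $e^{-B/4}$. We have $ne^{-B/4}\le\delta$. Hence, under the planted distribution, no word is used more than $2B$ times, except with probability $2\delta$.

Suppose that no word is used more than $2B$ times and that $k>16B$ agents are served. At least $k^2/2$ ordered pairs of them use different words. So on some resource, the numbers $k_0,k_1$ of served agents with bits $0$ and $1$ satisfy $2k_0k_1\ge k^2/8$. Both numbers are then at least $k/16>B$, and the load exceeds $(1+\delta)B$, a contradiction. The expected utility is therefore at most $16B+2\delta n=18\delta n$.

(ii) Take $4B$ known pairs of agents, with $x_i\in[0,1]$, no nominal consumption, and deviation $x_i$. At most one member of each pair deviates, so a pair contributes the larger of its two decisions to the load. Independently, each agent has utility $x_i$ or $0$, with equal probability. Serving up to $B$ pairs with two valuable members gives $\mathbb E\,\mathrm{OPT}\ge2(B-\sqrt B)$.

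For an online algorithm, consider the utility of a pair minus $3/2$ times its load. If the first member to arrive has zero utility, this quantity is nonpositive. Otherwise let $x$ be that member's allocation. The quantity is then at most $x/2$ if the second member is valuable, and at most $-x/2$ if not. Its expectation is nonpositive in all cases. The total load is at most $B$, so the expected utility is at most $3B/2$. Comparing the two expectations proves the claim. ∎

## 7 Conclusion

For convex agents with nonnegative consumption and random arrival order, we have determined the worst-case cost of irrevocable robust allocation on two or more resources, up to absolute constants. Reserving the full protection is order-optimal until the budget reaches about $(B^2\log m)^{1/3}$. Beyond that point, learning the tariffs once and averaging each agent's responses is order-optimal, and no amount of relearning restores the nominal square-root rate. The cube-root upper bound holds for all permutation-invariant uncertainty sets with $\log(mn)$ in place of $\log m$. We have not determined whether this dependence on $n$ is necessary, or the exact dependence on $\gamma$ for a single resource.
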